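# ON RANDOM INPUTS, CONSTANT SIZE SIGMOID CIRCUITS ARE NO STRONGER THAN BOOLEAN THRESHOLD CIRCUITS

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

A basic question about neural nets is what they gain by passing real numbers instead of bits. For $\gamma:\mathbb R\to\mathbb R$, a $\gamma$-gate applies $\gamma$ to an affine function of its inputs, and a $\gamma$-circuit is an acyclic network of such gates. The Heaviside function gives boolean threshold circuits, and $\sigma(x)=1/(1+e^{-x})$ gives sigmoid circuits.

Maass, Schnitger and Sontag [MSS] showed that there is a gain already at constant size. Five sigmoid gates compute the XOR of two majorities, whereas boolean threshold circuits of depth 2 need an unbounded number of gates. DasGupta and Schnitger [DS] obtained a separation that holds for every depth. The proof in [MSS] applies the $\epsilon$-Discriminator Lemma to an input distribution that is tailored to the given circuit, and Remark 4.2 of that paper shows that the uniform distribution would not work for their function.

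We ask whether this is an accident of the example. *Is there any function with constant size sigmoid circuits that remains hard for constant size threshold circuits when its input bits are drawn independently?*

The answer is no (Theorem 2). Take a sigmoid circuit with $k$ gates, of arbitrary depth, with arbitrary real weights and no separation at the output. Under any product distribution it agrees, with probability $1-\delta$, with a boolean threshold circuit of **depth 2** whose size depends only on $k$ and $\delta$. This circuit has weights $\pm1$ at the output and integer weights of size $O(n)$ on level one. The same holds for every gate function that is definable in an o-minimal structure. It follows that Remark 4.2 of [MSS] is an instance of a general rule (Corollary 2). We also characterize the functions that can be approximated in constant size (Theorem 3).

The main step is of interest in itself. Every such circuit with a bounded number of gates has average sensitivity $O(\sqrt n)$, the same order as a single majority gate (Theorem 1). For $k$ sigmoid gates the bound is $2^{O(k^2)}\sqrt n$. Hence parity needs $\Omega(\sqrt{\log n})$ sigmoid gates, even on average. As far as we know, this is the first unbounded lower bound for parity in sigmoid circuits with no restriction on depth, weights or separation.

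The closest earlier result is due to Li, Reichman, Williams and Wu [LRWW]. They bound the average sensitivity of sigmoid circuits of depth $d$ by $O(k^{1-1/d}n^{1-1/(2d)+o(1)})$. Like the parity bounds of [SRK], this assumes polynomial weights and inverse polynomial separation. Under those assumptions it is the better bound for large $k$. Our bound needs neither assumption, and for $k=o(\sqrt{\log n})$ it has the optimal exponent $1/2$ at every depth. The lower bounds for unrestricted weights in [Ko] and [LRWW] use the VC dimension of the communication matrix, which is bounded for parity.

For a single threshold gate, noise stability is due to Peres [P], and to [BOW] for product distributions. Our proof of Theorem 1 is related to two arguments of Kane, who counts sign changes along curves in Gaussian space [Ka1], and correlates with signed sums of the inputs for intersections of halfspaces [Ka2]. O-minimality was first applied to neural nets in [MS]. Noise stability alone does not imply Theorem 2, since a noise stable function can be almost uncorrelated with every halfspace [MN].

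**Definition 1** *A $\gamma$-circuit $C$ computes $f:\{0,1\}^n\to\{0,1\}$ if there is a real $t_C$ such that $f(x)=1$ exactly when the output of $C$ exceeds $t_C$. Every gate may read all inputs and all earlier gates. The size of $C$ is its number of gates.*

## 2 THE SENSITIVITY OF CIRCUITS WITH UNRESTRICTED WEIGHTS

We consider gate functions with the following tameness property.

(T) *The structure $(\mathbb R,+,\cdot,<,\gamma)$ is o-minimal: each subset of $\mathbb R$ that is first-order definable in it, with parameters, is a finite union of points and intervals.*

Property (T) holds for the Heaviside function, for piecewise rational functions with finitely many pieces, and for $\sigma$, $\arctan$, $\operatorname{erf}$ and $\log(1+e^x)$ [W]. We use two standard consequences [D, Chapters 3 and 5]. In a definable family of subsets of $\mathbb R$ the number of connected components is bounded, and every definable family of sets has finite VC dimension.

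We also use two bounds of Dudley for a family $\mathcal S$ of VC dimension at most $d$, where $d\ge1$ (see [V, Section 8.3]).

(V1) *If the ground set is $[n]=\{1,\dots,n\}$ and $\xi_1,\dots,\xi_n$ are independent uniform signs, then $\mathbb E\max_{S\in\mathcal S}\sum_{i\in S}\xi_i=O(\sqrt{dn})$.*

(V2) *For every distribution on the ground set and every $0<\eta\le1/2$, some $\eta^{-O(d)}$ members of $\mathcal S$ approximate all members to within $\eta$, in the $L^2$ distance of indicator functions.*

Let $C$ have $k$ gates. For $z\in\mathbb R^k$, evaluate $C$ with the total contribution of the circuit inputs to gate $j$ replaced by $z_j$. Let $A\subseteq\mathbb R^k$ be the set of all $z$ for which the output exceeds $t_C$. Then $C$ computes

$$f(x)=1_A\Big(\sum_{i=1}^n x_ia_i\Big),\tag{1}$$

where $a_i\in\mathbb R^k$ lists the weights on the wires that leave $x_i$. Conversely, every function of the form $y\mapsto1_A(z+\sum_j y_jb_j)$ is computed by a $\gamma$-circuit with $k$ gates.

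For $z,a\in\mathbb R^k$ let $\Psi(z,a)$ be the number of alternations of $A$ on the ray that arrives at $z$ in direction $a$. Formally, it is the largest $m$ for which there are $t_0<\dots<t_m\le0$ such that consecutive values $1_A(z+t_ja)$ differ. Set

$$B=\sup_{z,a}\Psi(z,a),\qquad \mathcal S_m=\big\{\{a:\Psi(z,a)\ge m\}:z\in\mathbb R^k\big\}.$$

The average sensitivity of $f$ is $AS(f)=\sum_i\Pr[f(x)\ne f(x^{\oplus i})]$, where $x$ is uniform and $x^{\oplus i}$ is $x$ with bit $i$ flipped.

**Lemma 1** *If $B$ is finite and $\mathcal S_1,\dots,\mathcal S_B$ have VC dimension at most $d$, where $d\ge 1$, then every function of the form (1) satisfies $AS(f)=O(B\sqrt{dn})$.*

**Proof:** The ray that defines $\Psi(z+a,a)$ contains the ray that defines $\Psi(z,a)$. A longest alternating sequence on the smaller ray ends with the value $1_A(z)$, since otherwise we could append $z$. If $1_A(z+a)\neq 1_A(z)$, we can therefore append $z+a$. Thus

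$$\Psi(z+a,a)-\Psi(z,a)\ \ge\ |1_A(z+a)-1_A(z)|.\tag{2}$$

Let $x$ be uniform, and put $\xi_i=2x_i-1$ and $Z=\sum_i x_ia_i$. The vector $Z_i=Z-x_ia_i$ is independent of $x_i$. By (2),

$$2\,\mathbb E[\xi_i\Psi(Z,a_i)]=\mathbb E[\Psi(Z_i+a_i,a_i)-\Psi(Z_i,a_i)]\ge\Pr[f(x)\ne f(x^{\oplus i})].$$

We sum over $i$. The same point $Z$ occurs in all terms, so we may replace it by a maximum over all points:

$$AS(f)\le2\,\mathbb E\sum_i\xi_i\Psi(Z,a_i)\le2\sum_{m=1}^B\mathbb E\max_{z\in\mathbb R^k}\ \sum_{i:\,\Psi(z,a_i)\ge m}\xi_i .$$

By (V1), each of the last $B$ expectations is $O(\sqrt{dn})$. □

To obtain explicit constants for $\sigma$ we need three facts from real geometry. A *Pfaffian chain* of order $\ell$ and degree $\alpha$ is a sequence $y_1,\dots,y_\ell$ of analytic functions on $\mathbb R^m$ in which each partial derivative of $y_j$ is a polynomial of degree at most $\alpha$ in the coordinates and $y_1,\dots,y_j$. We write $b_q$ for the $q$-th Betti number.

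(P1) *For $m=1$, an equation $y_\ell=\text{const}$ has at most $2^{\ell(\ell-1)/2}(\alpha+1)^\ell$ simple solutions* [Kh].

(P2) *Let a compact set be given by a conjunction of equations and weak inequalities that are polynomial in the coordinates and a Pfaffian chain. If their number, their degrees, and $m,\ell,\alpha$ are at most $L$, then the Betti numbers of the set have sum $2^{O(L^2)}$* [Z].

(P3) *Let $X\to Y$ be a continuous surjection of compact sets that is definable in an o-minimal structure, and let $W_p$ be the $(p+1)$-fold fibre product of $X$ over $Y$. Then $b_j(Y)\le\sum_{p+q=j}b_q(W_p)$* [GVZ].

**Lemma 2** *For a $\sigma$-circuit with $k$ gates we have $B\le2^{O(k^2)}$, and $B\le2^k$ if the depth is 2. Each $\mathcal S_m$ has VC dimension $O(k^4)$.*

**Proof:** Since $\sigma'=\sigma(1-\sigma)$, the gate outputs, as functions of $z$, form a Pfaffian chain of order $k$ and degree at most $2k$. We have $A=\{F>0\}$, where $F$ is the output minus $t_C$.

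If $A$ alternates $m$ times on a line, then for a small regular value $\eta>0$ the equation $F=\eta$ has at least $m$ simple solutions on that line. So (P1) bounds $B$. In depth 2, invert the output gate and clear the denominators of the other gates. The equation becomes an exponential sum with at most $2^{k-1}$ frequencies and with coefficients of degree at most one. By Rolle's theorem it has fewer than $2^k$ isolated solutions.

Now suppose that $a_1,\dots,a_N$ are shattered by $\mathcal S_m$, and let $\mathcal Z$ be a set of $2^N$ points $z$ that witness this. Choose $T>0$ so large that all the values $\Psi(z,a_i)$ with $z\in\mathcal Z$ are attained by sequences in $[-T,0]$. On this interval the analytic functions $t\mapsto F(z+ta_i)$, for $z\in\mathcal Z$ and $i\le N$, have finitely many critical values and endpoint values. Choose $\eta>0$ below all positive ones. Then, for $z\in\mathcal Z$, the equation $F(z+ta_i)=\eta$ has exactly $\Psi(z,a_i)$ solutions in $[-T,0]$. All of them are simple and interior.

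Let $U$ be a closed ball with $\mathcal Z$ in its interior. Put $X_0=\partial U\times\{0\}$ and

$$X_i=\Big\{(z,t)\in U\times[-T,0]:\ F(z+ta_i)=\eta,\ \ t(t+T)\tfrac{\partial}{\partial t}F(z+ta_i)=0\Big\}.$$

Let $X$ be the disjoint union of $X_0,\dots,X_N$, and let $Y$ be its projection to $\mathbb R^k$. The set $Y$ avoids $\mathcal Z$. By the implicit function theorem, the number of solutions of each of our $N$ equations is locally constant on $U\setminus Y$. Hence the points of $\mathcal Z$ lie in different components of $\mathbb R^k\setminus Y$, and Alexander duality gives $2^N\le1+b_{k-1}(Y)$.

For $p<k$, the fibre product $W_p$ is a disjoint union of at most $(N+1)^k$ sets to which (P2) applies with $L=O(k^2)$. By (P3) we get $2^N\le(N+1)^k2^{O(k^4)}$, and so $N=O(k^4)$. □

**Theorem 1** *Let $\gamma$ have property (T). For every $k$ there is a constant $K=K(\gamma,k)\geq 1$ such that every $f:\{0,1\}^n\to\{0,1\}$ computed by a $\gamma$-circuit of size $k$ satisfies*

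$$AS(f)\le K\sqrt n .$$

*For $\sigma$-circuits one can take $K=2^{O(k^2)}$, and for $\sigma$-circuits of depth 2 one can take $K=O(k^22^k)$.*

**Proof:** As the weights between gates, the thresholds and $t_C$ vary, $A$ ranges over one definable family. So do the sets $\{t:z+ta\in A\}$, and hence $B$ is bounded in terms of $\gamma$ and $k$. For each $m$ up to this bound, the condition $\Psi(z,a)\ge m$ is first-order. Thus the VC dimension of $\mathcal S_m$ is also bounded in terms of $\gamma$ and $k$. Now apply Lemma 1, using Lemma 2 for $\sigma$. □

**Corollary 1** *If $\gamma$ has property (T), a $\gamma$-circuit of size $k$ agrees with parity on at most a fraction $\frac12+\frac K{2\sqrt n}$ of all inputs. In particular, agreement $\frac12+n^{-1/4}$ requires $\Omega(\sqrt{\log n})$ sigmoid gates, and $\Omega(\log n)$ sigmoid gates in depth 2.*

**Proof:** For some $i$ we have $\Pr[f(x)\ne f(x^{\oplus i})]\le K/\sqrt n$. Whenever $f(x)=f(x^{\oplus i})$, the function $f$ agrees with parity on exactly one of these two inputs. □

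**Remark 1** A single majority gate shows that the dependence on $n$ is optimal in Theorem 1 and in the agreement bound. The constant $K$ must be exponential in $k$ for sigmoid circuits, since $\lfloor\log_2n\rfloor+1$ threshold gates compute the binary digits of $\sum x_i$, and sigmoid gates with large weights simulate them. We do not close the gap between $\sqrt{\log n}$ and $\log n$ for parity. □

## 3 BOOLEAN THRESHOLD GATES SUFFICE ON AVERAGE

**Theorem 2** *Let $\gamma$ have property (T). For every $k$ there is a constant $c=c(\gamma,k)$, with $c(\sigma,k)=2^{O(k^2)}$, for which the following holds. Let $f:\{0,1\}^n\to\{0,1\}$ be computed by a $\gamma$-circuit of size $k$, let $\mu$ be a product distribution, and let $0<\delta\le1/2$. Then for some*

$$N\le(1/\delta)^{c/\delta^2}$$

*there are boolean threshold gates $G_1,\dots,G_N$ with integer weights of absolute value at most $Nn$, signs $e_j\in\{-1,1\}$, and $\lambda\in(0,1]$ such that*

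$$\mathbb E_\mu\Big(f-\lambda\sum_{j=1}^Ne_jG_j\Big)^2\le\frac\delta4 .$$

*In particular, the depth 2 threshold circuit that tests $\sum_je_jG_j\ge1/(2\lambda)$ differs from $f$ with probability at most $\delta$.*

In section 3.1 we extract two properties of $f$, after which the circuit is no longer needed. In section 3.2 we show that together they force $f$ to be close to a polynomial in boundedly many well-behaved linear forms. In section 3.3 we convert this polynomial into threshold gates.

We may assume that $p_i=\mu(x_i=1)$ lies strictly between 0 and 1, since constant inputs can be absorbed in the thresholds. Put

$$\chi_i=\frac{x_i-p_i}{\sqrt{p_i(1-p_i)}}.$$

The products $\prod_{i\in S}\chi_i$ form an orthonormal basis of $L^2(\mu)$, and $\hat f(S)$ denotes the coefficients of $f$ in this basis. Norms of functions are taken in $L^2(\mu)$. Norms of vectors, matrices and tensors are Euclidean norms of their entries, unless stated otherwise.

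### 3.1 Low Degree and Low Rank

The first lemma uses the random partition argument of [P], in the form given in [BOW] and [DRST].

**Lemma 3** *For $f$ and $\mu$ as in Theorem 2 and every integer $D\ge1$, we have $\sum_{|S|>D}\hat f(S)^2\le K/\sqrt D$.*

**Proof:** Draw $x,x'$ independently from $\mu$, and draw a uniform map $\pi:[n]\to[D]$. For $y\in\{0,1\}^D$ let $w(y)$ be the string whose $i$-th bit is $x_i$ if $y_{\pi(i)}=0$, and $x'_i$ otherwise. For fixed $x,x',\pi$, the function $y\mapsto f(w(y))$ has the form $1_A(z+\sum_jy_jb_j)$. So Theorem 1 gives, for uniform $y$ and $j$,

$$\Pr[f(w(y))\ne f(w(y^{\oplus j}))]\le K/\sqrt D .$$

The string $w(y)$ has distribution $\mu$, and $w(y^{\oplus j})$ arises from it by resampling each bit independently with probability $1/D$. The left side therefore equals

$$2\sum_S\big(1-(1-1/D)^{|S|}\big)\hat f(S)^2\ \ge\ \sum_{|S|>D}\hat f(S)^2.\qquad\square$$

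**Definition 2** *A function $f$ has rank $r$ up to $\eta$ if for every $I\subseteq[n]$ it is within distance $\eta$ of a function $\sum_{j=1}^rg_jh_j$, where the $g_j$ depend only on the bits in $I$ and the $h_j$ depend only on the other bits.*

The second lemma is the usual link between VC dimension and communication under product distributions [KNR].

**Lemma 4** *There is a $d'=d'(\gamma,k)$, with $d'(\sigma,k)=k^{O(1)}$, such that every $f$ as in Theorem 2 has rank $\eta^{-O(d')}$ up to $\eta$, for all $0<\eta\le1/2$.*

**Proof:** Let $d'\ge1$ bound the VC dimension of the translates of $A$. Such a bound exists by (T), and for $\sigma$ it is polynomial in $k$ by [KM]. Write $f$ as a matrix whose rows are indexed by the bits in $I$. By (1), each row is the preimage of a translate of $A$ under one fixed map. By (V2) we can replace each row by one of $\eta^{-O(d')}$ representatives at distance at most $\eta$. Since the row and the column are independent under $\mu$, this changes $f$ by at most $\eta$. □

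It remains to prove the following statement, in which no gate function occurs.

**Proposition 1** *Let $0<\epsilon\le1/2$, and let $D\ge2$ and $r\ge1$ be integers. Suppose that $f:\{0,1\}^n\to\{0,1\}$ satisfies $\sum_{|S|>D}\hat f(S)^2\le\epsilon^2$ and has rank $r$ up to $\epsilon/(6D)$. Then for some $N\le(rD/\epsilon)^{O(D)}$ there are $G_j,e_j,\lambda$ of the kind described in Theorem 2 with $\|f-\lambda\sum_{j=1}^Ne_jG_j\|\le5\epsilon$.*

### 3.2 Reduction to a Bounded Number of Linear Forms

Let $f$ be as in Proposition 1. Let $M$ be the matrix with rows $i\in[n]$, columns $S\subseteq[n]$ with $|S|<D$, and entries

$$M(i,S)=\begin{cases}\hat f(S\cup\{i\})&\text{if }i\notin S,\\0&\text{if }i\in S.\end{cases}$$

We split $M$ according to the size of its singular values. Similar spectral splittings are used for polynomial threshold functions in [DeS]. Here the rank assumption will allow us to discard the part with small singular values altogether.

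Set $\theta=\epsilon^2/(6D\sqrt r)$. Let $v_1,\dots,v_q\in\mathbb R^n$ be orthonormal left singular vectors for the singular values that are at least $\theta$, and let $P$ be the orthogonal projection onto their span. Since $\|M\|^2\le D$, we have $q\le D/\theta^2$. The matrix $\Delta=M-PM$ has operator norm at most $\theta$. We write $M_S$ and $\Delta_S$ for the columns of $M$ and $\Delta$.

**Lemma 5** $\|\Delta\|\le\epsilon$.

**Proof:** For $I\subseteq[n]$ let $M^I$ and $\Delta^I$ be the submatrices with rows $i\in I$ and columns $S$ disjoint from $I$. Then $M^I$ is a submatrix of

$$\big(\hat f(S'\cup S)\big)_{S'\subseteq I,\ S\cap I=\emptyset}.$$

By assumption, the best rank $r$ approximation of this larger matrix has error at most $\epsilon/(6D)$. It also has norm at most $\|f\|\le1$. Thus $M^I$ is within $\epsilon/(6D)$ of a matrix of rank at most $r$ and norm at most 1. The singular values of such a matrix have sum at most $\sqrt r$, and therefore

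$$\langle\Delta^I,M^I\rangle\le\theta\sqrt r+\frac{\epsilon}{6D}\|\Delta\|=\frac{\epsilon^2+\epsilon\|\Delta\|}{6D}.$$

Now put each index into $I$ independently with probability $1/D$. Since $M(i,S)=0$ for $i\in S$, and $\langle\Delta_S,M_S\rangle=\|\Delta_S\|^2$, we get

$$\mathbb E\langle\Delta^I,M^I\rangle=\sum_S\frac1D\Big(1-\frac1D\Big)^{|S|}\|\Delta_S\|^2\ge\frac{\|\Delta\|^2}{3D}.$$

Hence $2\|\Delta\|^2\le\epsilon^2+\epsilon\|\Delta\|$, which implies the claim. □

**Definition 3** *A function $L(x)=\sum_{i=1}^nL_i(x_i)$ is a mild form if $|L_i|\le1$ for all $i$, $|\mathbb EL|\le1$, and $\operatorname{Var}L\le1$.*

Since each $x_i$ takes only two values, a mild form is an affine function of $x$. Mild forms are closed under negation and under averaging.

**Lemma 6** *There is a finite sum $g=\sum_\alpha c_\alpha L_\alpha^{m_\alpha}$, with mild forms $L_\alpha$ and exponents $0\le m_\alpha\le D$, such that $\|f-g\|\le2\epsilon$ and*

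$$\sum_\alpha|c_\alpha|\le W:=(q+1)^D\,\theta^{-D}\,D!\,e^D .$$

**Proof:** For a tensor $U\in(\mathbb R^n)^{\otimes j}$ put

$$\Phi(U)=\frac1{\sqrt{j!}}\sum_{i_1,\dots,i_j\text{ distinct}}U(i_1,\dots,i_j)\,\chi_{i_1}\cdots\chi_{i_j}.$$

By the Cauchy–Schwarz inequality, $\|\Phi(U)\|\le\|U\|$. Let $T_j$ be the symmetric tensor with entry $\hat f(\{i_1,\dots,i_j\})/\sqrt{j!}$ at distinct indices, and 0 elsewhere. Then $\|T_j\|\le1$, and $\Phi(T_j)$ is the degree $j$ part of $f$. We define

$$g=\hat f(\emptyset)+\sum_{j=1}^D\Phi(P^{\otimes j}T_j).$$

Applying $\mathrm{id}-P$ to one index of $T_j$ gives a tensor of squared norm $\frac1j\sum_{|S|=j-1}\|\Delta_S\|^2$. The projections that act on the $j$ different indices commute, so

$$\|T_j-P^{\otimes j}T_j\|^2\le\sum_{|S|=j-1}\|\Delta_S\|^2 .$$

Parts of different degrees are orthogonal. By Lemma 5, $g$ is therefore within $\epsilon$ of the part of $f$ of degree at most $D$. This gives $\|f-g\|\le2\epsilon$.

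To rewrite $g$, put $u_{l,i}=\theta v_l(i)\chi_i$. Since $f$ is boolean, row $i$ of $M$ has squared norm at most

$$\sum_{S\ni i}\hat f(S)^2=\mathbb E\operatorname{Var}_{x_i}f\le p_i(1-p_i).$$

Each $v_l$ is the image under $M$ of a vector of length at most $1/\theta$. Hence $\theta|v_l(i)|\le\sqrt{p_i(1-p_i)}$, and we obtain

$$|u_{l,i}|\le1,\qquad\mathbb Eu_{l,i}=0,\qquad\sum_i\mathbb Eu_{l,i}^2=\theta^2\le1.\tag{3}$$

Expand each $P^{\otimes j}T_j$ in the orthonormal tensors $v_{l_1}\otimes\dots\otimes v_{l_j}$. This writes $g$ as a combination of at most $(q+1)^D$ terms, with coefficients of absolute value at most $\theta^{-D}$. Apart from the constant 1, the terms have the form

$$\sum_{i_1,\dots,i_j\text{ distinct}}u_{l_1,i_1}\cdots u_{l_j,i_j}=\sum_\Pi\prod_{\beta\in\Pi}(-1)^{|\beta|-1}(|\beta|-1)!\;L_\beta,\qquad L_\beta=\sum_i\prod_{h\in\beta}u_{l_h,i}.$$

Here $\Pi$ runs over the partitions of $[j]$, and the identity is Möbius inversion on the partition lattice. The absolute values of its coefficients have sum $j!$. Each $L_\beta$ is mild by (3). For its mean when $|\beta|\ge2$, bound all but two factors by 1 and apply the Cauchy–Schwarz inequality.

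Finally, for mild forms $L^{(1)},\dots,L^{(m)}$ and uniform signs $\xi_1,\dots,\xi_m$,

$$L^{(1)}\cdots L^{(m)}=\frac{m^m}{m!}\,\mathbb E_\xi\Big[\xi_1\cdots\xi_m\Big(\frac{\xi_1L^{(1)}+\dots+\xi_mL^{(m)}}m\Big)^m\Big].$$

The forms on the right are mild, and $m^m/m!\le e^D$. Multiplying the bounds gives $W$. □

### 3.3 Construction of the Threshold Circuit

We now prove Proposition 1. Note that $D^D\le W\le(rD/\epsilon)^{O(D)}$. We modify the function $g$ of Lemma 6 in three steps, each of which moves it by at most $\epsilon$.

**Step 1: Truncation.** A mild form $L$ is a sum of independent terms. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{\pm(L-\mathbb EL)/2}\le e^{1/4}$, and so $\mathbb Ee^{|L|/2}\le5$.

For $R\ge1$ let $[t]_R$ be the point of $[-R,R]$ nearest to $t$. For $m\le D$, the Cauchy–Schwarz inequality gives

$$\|L^m-[L]_R^m\|\le(\mathbb E|L|^{4D})^{1/4}\Pr[|L|>R]^{1/4}\le O(D)^De^{-R/8}.$$

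This is at most $\epsilon/W$ for a suitable $R=O(\log(W/\epsilon))$. We replace each $L_\alpha$ by $[L_\alpha]_R$.

**Step 2: Rounding.** Put $\rho=\epsilon/(WDR^{D-1})$. In each form $L_\alpha$, round both values of each of its $n$ summands towards zero, to multiples of $\rho/n$. The new form $\tilde L_\alpha$ is everywhere within $\rho$ of $L_\alpha$. The function $t\mapsto[t]_R^m$ has Lipschitz constant at most $DR^{D-1}$. Thus

$$\tilde g=\sum_\alpha c_\alpha[\tilde L_\alpha]_R^{m_\alpha}$$

satisfies $\|f-\tilde g\|\le4\epsilon$. After scaling, each test $\tilde L_\alpha\ge t$ is a boolean threshold gate with integer weights of absolute value at most $2n/\rho$.

**Step 3: Sampling.** We use the sampling argument of Maurey, as in [Ba]. For $m\ge1$,

$$[\tilde L]_R^m=(-R)^m+\int_{-R}^Rmt^{m-1}\,1[\tilde L\ge t]\,dt .$$

Constants 0 and 1 are threshold gates, so this is a signed mixture of gates of total mass at most $3R^D$. Put $W'=3WR^D$. After padding with the gate 0, we obtain a random gate $G$ with a sign $e$ such that $\tilde g(x)=W'\,\mathbb E[eG(x)]$ for every $x$.

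Take $N=\lceil(W'/\epsilon)^2\rceil$ independent samples $(e_j,G_j)$, and put $\lambda=W'/N\le1$. The expected value of $\|\tilde g-\lambda\sum_je_jG_j\|^2$ is at most $W'^2/N\le\epsilon^2$. So some choice of the samples gives total error at most $5\epsilon$. We have $N\le(rD/\epsilon)^{O(D)}$ and $2/\rho\le N$. This proves Proposition 1. □

To deduce Theorem 2, put $\epsilon=\sqrt\delta/10$ and $D=\lceil K^2/\epsilon^4\rceil$. By Lemmas 3 and 4, Proposition 1 applies with $r=(D/\epsilon)^{O(d')}$. The squared error is at most $25\epsilon^2=\delta/4$, and

$$\log N=O\big(d'K^2\delta^{-2}\log(K/\delta)\big).$$

This is a bound of the required form, with $c=2^{O(k^2)}$ for $\sigma$. The last sentence of the theorem follows from Markov's inequality. □

## 4 CONSEQUENCES AND LIMITS OF THE SIMULATION

The $\epsilon$-Discriminator Lemma yields an unbounded lower bound when the advantage

$$ADV_\mu(G)=\Pr\nolimits_\mu[G=1\mid f=1]-\Pr\nolimits_\mu[G=1\mid f=0]$$

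tends to zero uniformly over all boolean threshold gates $G$. For functions with constant size $\gamma$-circuits and product distributions, this can happen only if $f$ is almost constant.

**Corollary 2** *Let $\gamma$ have property (T). For all $k$ and $0<\alpha\le 1/2$ there is a $\kappa>0$ with the following property. If $f$ has a $\gamma$-circuit of size $k$, and takes each value with probability at least $\alpha$ under a product distribution $\mu$, then $|ADV_\mu(G)|\ge\kappa$ for some boolean threshold gate $G$.*

**Proof:** Apply Theorem 2 with $\delta=\alpha^2$, and put $h=\lambda\sum_je_jG_j$. Then $\mathbb E|f-h|\le\alpha/2$, and so $\mathbb E[h\mid f=1]-\mathbb E[h\mid f=0]\ge1/2$. Hence $|ADV_\mu(G_j)|\ge1/(2N)$ for some $j$. □

Let $(f_n)$ be a family of boolean functions with product distributions $(\mu_n)$. We call the family *approximable* by a type of circuit if, for each $\delta>0$, circuits of this type whose size is bounded independently of $n$ compute $f_n$ with error probability at most $\delta$.

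**Theorem 3** *The following are equivalent.*

*(a) The family is approximable by $\gamma$-circuits, for some $\gamma$ with property (T).*

*(b) The family is approximable by sigmoid circuits.*

*(c) The family is approximable by boolean threshold circuits of depth 2 with weights $\pm1$ at the output gate.*

*(d) For every $\epsilon>0$ there are $D$ and $r$ such that each $f_n$ satisfies $\sum_{|S|>D}\hat f_n(S)^2\le\epsilon^2$ and has rank $r$ up to $\epsilon$.*

**Proof:** Assume (a). Then each $f_n$ is within distance $\epsilon/2$ of a function with a $\gamma$-circuit of bounded size. Lemmas 3 and 4, together with the triangle inequality, give (d).

Assume (d). Choose $D$ for accuracy $\epsilon$, and then choose $r$ for accuracy $\epsilon/(6D)$. Proposition 1 gives (c).

Sigmoid gates with sufficiently large weights simulate a threshold circuit gate by gate, so (c) implies (b). Finally, (b) implies (a) because $\sigma$ has property (T). □

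**Remark 2** Property (T) cannot be replaced by the smoothness, monotonicity and convergence conditions of [MSS]. The function

$$\gamma(t)=\frac12+\frac{\arctan t}\pi+\frac{\cos t}{10(1+t^2)}$$

from [So] meets all of them. But $\gamma(t)+\gamma(-t)-1$ has the sign of $\cos t$, so three $\gamma$-gates compute parity. By Corollary 1, parity is not approximable by threshold circuits under the uniform distribution. □

**Remark 3** Known results show that Theorem 2 fails for general distributions. The sign of $z-x_1y_1-x_2y_2$, for integers with $O(n)$ bits, has constant size sigmoid circuits, because second differences of $\sigma$ approximate squares arbitrarily well. By [HHL] it has discrepancy $2^{-\Omega(n)}$ under a suitable distribution. Each threshold gate can be evaluated with error $1/n^2$ by a randomized protocol with $(\log n)^{O(1)}$ bits [N]. Under that distribution, threshold circuits of any depth therefore need $n/(\log n)^{O(1)}$ gates to reach error $1/3$. □

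**Remark 4** By the lower bound of [MSS], the size in Theorem 2 must tend to infinity as $\delta\to0$. We do not know whether it can be made polynomial in $1/\delta$ for fixed $k$. □
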